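# Hardness of Nash Equilibria in Partially Observable Markov Games with Decoupled Dynamics and One Hidden Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of Nash equilibria in partially observable Markov games (POMGs) with decoupled dynamics. Recent work learns such equilibria in quasi-polynomial time under filter stability and a potential assumption, which it motivates by the hardness of large normal-form games. We ask whether a potential is still needed when the number of players and all local spaces are fixed, and only the horizon grows. The answer depends on the sensor. Without any potential, approximate equilibria can be computed in polynomial time if players see their own states, and in quasi-polynomial time if they see them through an erasure channel. With a noisy sensor of any fixed accuracy short of perfect, the problem is PPAD-complete. This holds for two players, a single hidden bit in the whole game, and any fixed rate of filter stability. In the same class, finding the best equilibrium of a potential game is NP-hard. Both results rest on a construction in which one fading bit rewards a player for remembering a many-valued choice throughout the game.

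## 1 Introduction

Many multi-agent systems consist of a few simple devices that interact for a long time. Each agent controls a local state, observes it through a sensor, and affects the others only through rewards. Jordan and Kamgarpour [1] model such systems as POMGs with decoupled dynamics, extending the fully observed model of [2]. They show that independent learners reach an approximate Nash equilibrium in quasi-polynomial time. Their assumptions are a potential, stable filters, and two coverage conditions.

The potential is assumed because equilibria of normal-form games are PPAD-hard [3, 4]. That hardness needs many actions or many players. It says nothing about games like the transmission example of [1], which has two players with two states, two actions and two observations each. This leads to our question:

*Is potential structure needed when the horizon is the only large parameter?*

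There are reasons to expect that it is not. Every stage game has constant size, and a belief over two states is one number. Under filter stability, that number forgets the past exponentially fast.

**Tractability under partial observability.** Filter stability makes finite windows of history nearly sufficient for control [5, 6], and for equilibrium in structured games [1, 7]. For fixed local spaces and a fixed stability rate, it gives approximate best responses in polynomial time. These results do not show how to solve the resulting window game when it has no potential.

**Hardness in dynamic games.** Hardness is known for stationary equilibria of Markov games [8, 9], for equilibria of observable POMGs [10], and for optimal policies of teams [11], including teams with independent transitions [12]. These reductions use state spaces that grow with the instance. With a fixed number of states, undecidability results are known for probabilistic automata [13], but they concern exact thresholds and unbounded horizons. To our knowledge, no hardness result was known for approximate equilibria of filter-stable games whose number of players and local spaces are all fixed.

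**Contributions.** We fix the number of players and the sizes of all local spaces, and establish the following.

1. A two-state POMDP with a stable filter can reward a player for choosing one of $n$ indices and then acting on that index for the rest of the game (Proposition 1 and Lemma 1).
2. Approximate equilibria are PPAD-complete with two players and one noisily observed bit. This holds for every fixed stability rate, and for error $H^{1-\alpha}$ over horizon $H$ (Theorem 1).
3. In the same class, approximating the best equilibrium is NP-hard when the rewards are identical (Theorem 2).
4. Both problems take polynomial time with perfect sensors and quasi-polynomial time with erasure sensors (Theorem 3). Thus a sensor that is right 99% of the time can be harder to handle than one that is silent 99% of the time.
5. Under an exponential-time hypothesis for PPAD, we determine how the stability rate affects the complexity, up to constant factors in the top exponent (Corollary 1).

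Section 2 gives the setting. Section 3 develops the memory construction, Section 4 presents the algorithm, and Section 5 states the main results. Section 6 concludes. Full proofs are in the appendices.

## 2 Problem setting

Write $[n]=\{1,\dots,n\}$.

**POMG.** We use the model of [1], with $N$ players and horizon $H$. Player $i$ has at most $S$ states, $A$ actions and $O$ observations. Its initial distribution is $\mu_i$, its transition kernels are $\mathbb P_{i,h}(s_i'\mid s_i,a_i)$, and its observation kernels are $\mathbb O_{i,h}(o_i\mid s_i)$. All draws are independent across players. The reward $r_{i,h}(s,a)\in[0,1]$ depends on the joint state and action. The input lists these rational tables for every $h\in[H]$.

**Histories and policies.** A policy maps the local history $\tau_i=(o_{i,1},a_{i,1},\dots,o_{i,h})$ to a distribution over actions. As in [1], rewards are not part of the history, so the players' trajectories are independent. Let $\lambda_{j,h}$ be the law of $(s_{j,h},a_{j,h})$. Then

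$$V_i(\pi)=\sum_{h=1}^H\sum_{s,a}r_{i,h}(s,a)\prod_j\lambda_{j,h}(s_j,a_j).\tag{1}$$

Algorithms output finite-state controllers with explicit rational tables. Finite-window policies are a special case.

**Nash equilibria.** The *gap* of player $i$ is $\max_{\pi_i'}V_i(\pi_i',\pi_{-i})-V_i(\pi)$, where deviations may use the full history. A profile is an $\epsilon$-Nash equilibrium if every gap is at most $\epsilon$.

**Potential structure.** A game has a potential if there are functions $\phi_h$ such that $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$. Identical rewards are a special case. There, a maximizer of the common value is the best equilibrium, and every $\epsilon$-optimal profile is an $\epsilon$-Nash equilibrium.

**Filter stability.** Let $b_i(\tau)$ be player $i$'s posterior on its current state after history $\tau$. We use playerwise forms of Assumptions 2 and 3 of [1].

**Assumption 1.** There is $\rho\in(0,1)$ such that, for all $i$, all histories $\tau,\tau'$ of equal length, and all $a,o$,

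$$\|b_i(\tau\circ(a,o))-b_i(\tau'\circ(a,o))\|_{TV}\le(1-\rho)\|b_i(\tau)-b_i(\tau')\|_{TV}.$$

**Assumption 2.** There is $\beta>0$ with $\mathbb O_{i,h}(o\mid s)\ge\beta$ for all $i,h,s,o$.

**Sensors.** A *perfect* sensor shows the local state. A *$p$-erasure* sensor shows it with probability $p$, and otherwise shows a blank. A *$p$-noisy* sensor shows it with probability $p$, and otherwise shows a uniformly random state. The experiments of [1] use noisy sensors.

Let $\mathsf{Bit}(p,\rho)$ be the class of two-player games that satisfy Assumption 1 and have the following form:

- Player 1 has two states, at most four actions, and a $p$-noisy sensor.
- Player 2 has one state and two actions.

In this class, Assumption 1 coincides with the joint-belief version in [1]. For $p<1$, Assumption 2 holds with $\beta=(1-p)/2$.

## 3 Storing an index in a fading bit

Filter stability limits how long the hidden state remembers an action. We show that a player can nevertheless be rewarded for keeping a message alive by rewriting it. We first treat a linear register, and then realize that register as a belief.

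### 3.1 Fading forms

Fix a rational $\theta\in(0,1/8]$. Given weights $w_h\in[-1,1]$ and a sequence $a\in\{0,1\}^H$, define

$$z_1=0,\qquad z_{h+1}=\theta z_h+w_ha_h.$$

A *fading form of size $M$* is a function

$$F(a)=\sum_{h=1}^Ha_h(u_hz_h+c_h),\qquad |u_h|,|c_h|\le M.$$

**Proposition 1.** *Let $n=2^\ell\ge2$, let $\delta\in(0,1/8]$, and let $i_k,j_k\in\{0,\dots,n-1\}$ for $k\in[K]$. There are a fading form $F$ of size $M\ge1$, a number $F^\star$, steps $h_1<\dots<h_K$, and codewords $a^0,\dots,a^{n-1}\in\{0,1\}^H$ with these properties.*

*(i) Every codeword satisfies $|F(a^x)-F^\star|\le\delta$. Every other sequence satisfies $F(a)\le F^\star-1+\delta$.*

*(ii) The first $\ell$ bits of $a^x$ are the binary digits of $x$, most significant first. Moreover,*

$$a^x_{h_k-1}=\mathbf 1\{x\ge i_k\},\qquad a^x_{h_k}=\mathbf 1\{x\ge j_k\}.$$

*(iii) We have $|w_{h_k-1}|\ge1/M$, and $|z_{h_k}/w_{h_k-1}-a_{h_k-1}|\le\delta$ for every sequence $a$.*

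*Both $H$ and $M$ are at most $(nK/\delta)^{O(\log(1/\theta))}$. For fixed $\theta$, the construction takes time polynomial in $nK/\delta$.*

**Proof overview.** Time is cut into blocks, and in block $k$ the player spells out an integer $y_k$. We want to penalize the squared deviation of $y_k-y_{k-1}$ from a prescribed shift. A fading form can pay any multiple of $z_h^2$, but one register cannot hold both integers separately.

We therefore let the player write $y_k$ twice. The first copy has a large weight and dominates the register, which gives access to $y_k^2$. The second copy almost cancels the first and leaves about $y_k-y_{k-1}/L$, for a large $L$. The square of this remainder supplies the cross term $y_ky_{k-1}$. The same square heavily penalizes any mismatch between the copies.

Encoding a number in the distribution of a two-state automaton goes back to Rabin [14]. Comparing two such numbers by a squared difference is standard when a larger product automaton is available [15]. The cancellation above avoids the extra states.

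### 3.2 Realizing the register under a noisy sensor

An informative observation moves the belief by a constant, which would overwhelm the register. To prevent this, we pay the player to report each observation, and let the report cancel that movement.

Let $p\in(0,1)$. Player 1 has state $s_h\in\{\pm1\}$, with $s_1$ uniform, and a $p$-noisy sensor. Its action consists of a report $g_h\in\{\pm1\}$ and a bit $a_h\in\{0,1\}$. Set

$$\hat s_h=\frac{s_h-pg_h}{1-p^2},\qquad\theta=\frac{(1-p^2)\min\{p,1-\rho\}}8.$$

For $0<\eta\le p/4$, define the transitions by

$$\mathbb E[s_{h+1}\mid s_h,g_h,a_h]=\theta\hat s_h+\eta w_ha_h.\tag{2}$$

**Lemma 1.** *The dynamics (2) satisfy Assumption 1. Fix any policy of player 1. Let $f$ be the probability that $g_h\ne o_h$ for some $h$, and let $\psi=10+2/(1-p^2)$.*

*(a) $\mathbb E\sum_hg_hs_h\le Hp-pf/2$, with equality if $f=0$.*

*(b) $|\mathbb E[\varphi\,(\hat s_h-\eta z_h)]|\le\psi(\eta^2+f)$ for $\varphi=1$ and for $\varphi=a_h$.*

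*(c) Given any past in which all reports were truthful, the probability of $o_h=1$ is within $\eta$ of $1/2$.*

For $p=0$ we remove the report and take $\hat s_h=s_h$, $\theta=(1-\rho)/8$ and $\eta\le1/4$. The posterior mean is then exactly $\eta z_h$. Hence Assumption 1 holds, and (b) holds with $f=0$.

## 4 Equilibrium computation without a potential

With decoupled dynamics, state distributions propagate forward in time and values propagate backward. If both have short descriptions, we can search for a consistent sequence of them. This adapts the discretized dynamic program of Kearns, Littman and Singh [16] from a graph of players to the time axis.

### 4.1 Plans and local tests

Suppose each player's state is revealed to it at step 1, and afterwards at random times. The delays between reveals are i.i.d. on $[B]$, have a known law, and are independent of everything else. Nothing is observed between reveals. Perfect sensors correspond to $B=1$.

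A *plan* $\sigma$ is a sequence of $B$ actions, followed until the next reveal. A *label* at step $t$ specifies three objects for every player $i$ and local state $s$:

- a distribution $\pi_{i,t}(\cdot\mid s)$ over plans;
- an estimate $d_{i,t}(s)$ of the probability that $s$ is revealed at step $t$;
- an estimate $\hat V_{i,t}(s)$ of the value from that reveal.

The labels at steps $t-B,\dots,t+B$ determine a predicted reveal probability $d^+_{i,t}(s)$ and a value $Q_{i,t}(s,\sigma)$ for each plan. Appendix B gives the formulas. We test

$$\|d_{i,t}-d^+_{i,t}\|_1\le\gamma,\tag{3}$$

$$\max_\sigma Q_{i,t}(s,\sigma)-\gamma\ \le\ \hat V_{i,t}(s)\ \le\ \sum_\sigma\pi_{i,t}(\sigma\mid s)Q_{i,t}(s,\sigma)+\gamma.\tag{4}$$

> **Algorithm 1: Forward–backward search**
>
> 1. Set $\gamma=\epsilon/(6NH^2)$ and $\gamma'=\gamma/(8NB^2H)$.
> 2. List all labels whose plan distributions have at most $BSA+1$ atoms and whose entries lie on a grid. Choose the grid so that $\pi_{i,t}(\cdot\mid s)$, $d_{i,t}$ and $\hat V_{i,t}$ can each be rounded with $\ell_1$ error at most $\gamma'$.
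> 3. By dynamic programming over $2B+1$ consecutive labels, find a sequence satisfying (3) and (4) for all $i,t,s$.
> 4. Return the policies that draw a plan from $\pi_{i,t}(\cdot\mid s)$ whenever $s$ is revealed at step $t$.

**Proposition 2.** *For $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon$-Nash equilibrium. Up to a factor polynomial in the input length, its running time is*

$$(2A^BNHSB/\epsilon)^{O(NB^2S^2A)}.$$

*With identical rewards, an $\epsilon$-optimal profile can be found in the same time.*

### 4.2 Finite windows

For general sensors we use a version of the superstate game of [1]. A *window* consists of the last $m$ observations and the actions between them. For each step and window, fix a representative history that ends in this window.

In the game $\mathcal G^m$, a player's local state is its window, which it observes perfectly. Rewards and next observations are generated from the posteriors of the representative histories. The next lemma is the analogue of Lemma 1 of [1].

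**Lemma 2.** *Under Assumptions 1 and 2, the values of any history-dependent profile in the POMG and in $\mathcal G^m$ differ by at most $NH^2(1-\rho)^{m-1}$.*

## 5 Complexity of Nash equilibria

Our main result shows that one hidden bit suffices for hardness.

**Theorem 1.** *Fix rationals $p\in[0,1)$, $\rho\in(0,1)$ and $\alpha\in(0,1]$. Computing an $H^{1-\alpha}$-Nash equilibrium of a game in $\mathsf{Bit}(p,\rho)$ is PPAD-complete. For $p=0$, two actions per player suffice.*

**Proof overview.** By Proposition 1, player 1 essentially chooses a distribution $\chi$ over $n$ indices. At step $h_k$, the hidden bit carries the event $\{x\ge i_k\}$, while the action carries $\{x\ge j_k\}$. Player 2 is paid to compare the probability of the first event with a threshold. Its answer changes player 1's reward on the second event. Summing over many such steps gives index $x$ the payoff $(C\chi)_x$, for any matrix $C$ we choose. As in an imitation game [17], $\chi$ is then an approximate symmetric equilibrium of $C$.

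A potential makes it easy to find some equilibrium, as we note below. Finding the best one remains hard.

**Theorem 2.** *Fix rationals $p,\rho\in(0,1)$ and $\alpha\in(0,1]$. For games in $\mathsf{Bit}(p,\rho)$ with identical rewards, computing an $H^{1-\alpha}$-optimal profile is NP-hard.*

**Proof overview.** The first observations select a random vertex of a graph. Player 1 chooses a side for this vertex and stores both. Player 2's best response then measures the size of the resulting cut.

The next theorem gives the upper bounds.

**Theorem 3.** *Fix $N,S,A,O$, and let $\epsilon\in(0,1]$ and $H\ge2$. Up to a factor polynomial in the input length, an $\epsilon$-Nash equilibrium of a general-sum decoupled POMG can be computed in time*

*(a) $(H/\epsilon)^{O(1)}$ with perfect sensors;*

*(b) $(H/\epsilon)^{O(\log^2(H/\epsilon))}$ with $p$-erasure sensors, for fixed $p>0$;*

*(c) $\exp\big(O((H^2/\epsilon)^{2D}\log(H/\epsilon))\big)$ under Assumptions 1 and 2 with fixed $\rho$, where $D=\log(AO)/\log\frac1{1-\rho}$.*

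*With identical rewards, the same bounds hold for computing an $\epsilon$-optimal profile.*

The form of (c) is optimal under a weak version of the exponential time hypothesis for PPAD [18].

**Corollary 1.** *Suppose some problem in PPAD requires time $2^{n^{\Omega(1)}}$ on inputs of length $n$. Fix rationals $p\in[0,1)$ and $\rho\in[1/2,1)$. Up to factors polynomial in the input length, the time needed to compute a $1$-Nash equilibrium in $\mathsf{Bit}(p,\rho)$ is*

$$2^{H^{\Theta\left(1/\log\frac1{1-\rho}\right)}},$$

*where the constants in $\Theta$ do not depend on $\rho$.*

**The role of the potential.** For fixed $\rho$ and local spaces, Lemma 2 needs only polynomially many windows. If the game has a potential, then by (1) so does $\mathcal G^m$. Best responses that each gain at least $\epsilon/2$ then stop after $O(NH/\epsilon)$ rounds, so the total time is polynomial. Without a potential, Corollary 1 makes the time exponential in a power of the number of windows.

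**Consequences for learning.** A game given by its tables can be simulated. A quasi-polynomial-time learner for $\mathsf{Bit}(p,\rho)$ with $p<1$, even a centralized one, would therefore put PPAD in randomized quasi-polynomial time.

**Comparison with prior work.** Unlike [8–12], our reductions keep the joint state space at two elements. They also satisfy the filter stability and observation assumptions of [1]. The observability condition of [6] does not explain the separation between sensors: $p$-noisy and $p$-erasure sensors both have observability parameter exactly $p$. The difference is that an exact reveal makes all earlier actions irrelevant to the belief, whereas a noisy observation only shrinks their effect.

## 6 Conclusion

We showed that decoupled dynamics, stable filters and small local spaces do not together make Nash equilibria tractable. One noisily observed bit can encode an arbitrary bimatrix game. When local states are revealed exactly at any constant rate, quasi-polynomial time is possible without a potential.

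**Limitations and future work.** Our instances use transition kernels that vary with $h$, as the model of [1] allows, and their entries have inverse-polynomially small variations. We do not know whether two states suffice when only the rewards vary with time, or whether two actions suffice when $p>0$. Our algorithms are centralized and take the model as input. It also remains open whether erasure sensors admit polynomial time.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Proposition 1

**Blocks and words.** Put $Y=4n^2$. Let $T\ge4\ell+4$ be the least integer for which

$$L:=\theta^{-T}\ge12(K+1)Y^2/\delta.$$

Then $L\le(nK/\delta)^{O(\log(1/\theta))}$. Set $H=(K+1)T$. For $k=0,\dots,K$, block $k$ consists of the steps $kT+1,\dots,kT+T$.

Each block has a first pass, a second pass, and then idle steps. Every step of a pass has a *place value*, and the two passes of a block use the same list of place values:

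- In block 0, the list is $(2n+1)2^{\ell-1},\dots,(2n+1)2^0$.
- In block $k\ge1$, it consists of $2^0,\dots,2^{2\ell+1}$, ordered so that $n$ comes first and $2n^2$ second.

The *word* of a pass is the sum of the place values at its steps with $a_h=1$. It is an integer in $[0,Y)$, and it determines the bits of the pass. Call the two words of block $k$ $y_k$ and $y_k'$.

**Codewords.** Let $e_0=0$, and let $e_k=(n-i_k)+2n(n-j_k)$ for $k\ge1$. The codeword $a^x$ is zero on idle steps and has $y_k=y_k'=(2n+1)x+e_k$. For $k\ge1$ this word equals

$$(x+n-i_k)+2n(x+n-j_k),$$

and both brackets lie in $[1,2n-1]$. Its digits of place value $n$ and $2n^2$ are therefore $\mathbf 1\{x\ge i_k\}$ and $\mathbf 1\{x\ge j_k\}$. Taking $h_k=kT+2$ proves (ii).

**Weights.** For a step $h$ of block $k$, with place value $P$ if it belongs to a pass, set

$$v_h=\begin{cases}(-L)^kL^2P&\text{in the first pass},\\-(-L)^k(L^2+L)P&\text{in the second pass},\\0&\text{if idle},\end{cases}\qquad w_h=\frac{\theta^hv_h}{2L^2Y}.$$

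In block $k$ we have $\theta^hL^k\in[1/L,1]$. Hence $|w_h|\le1$ always, and $|w_h|\ge1/(2LY)$ in first passes.

Let $Z_h=\sum_{t<h}v_ta_t$, so that $z_h=\theta^{h-1}Z_h/(2L^2Y)$. Define $\xi_{-1}=0$ and

$$\zeta_k=y_k+\frac{\xi_{k-1}}{L^2},\qquad\xi_k=y_k'-L(y_k-y_k')-\frac{\xi_{k-1}}L.\tag{5}$$

By induction, $Z$ equals $(-L)^kL^2\zeta_k$ after the first pass of block $k$, and $(-L)^{k+1}\xi_k$ after the second. So each of $\zeta_k$ and $\xi_k$ is a fixed multiple of some $z_t$, with a factor of absolute value at most $2L^2Y$.

Induction in (5) also gives $|\xi_k|\le3LY$ for every sequence $a$. Thus $|\xi_{k-1}|/L^2\le\delta$ and $|\zeta_k|\le Y$. Since

$$\frac{z_{h_k}}{w_{h_k-1}}=\frac{Z_{h_k}}{v_{h_k-1}}=a_{h_k-1}+\frac{\xi_{k-1}}{L^2n},$$

property (iii) holds for any $M\ge2LY$.

**The form.** Consider

$$G(y)=-\sum_{k=1}^K(y_k-y_{k-1}-e_k+e_{k-1})^2.$$

With $y_{-1}=0$, expanding the squares gives

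$$G(y)+F^\star=\sum_{k=0}^K\big(2y_ky_{k-1}-\nu_ky_k^2+l_ky_k\big),$$

where $\nu_k\in\{1,2\}$, $|l_k|\le4Y$, and $F^\star=\sum_{k=1}^K(e_k-e_{k-1})^2\ge0$. Let $I(a)$ count the idle steps with $a_h=1$. Define

$$F(a)=\sum_{k=0}^K\Big((L-\nu_k)\zeta_k^2-L\xi_k^2+l_ky_k\Big)-I(a).$$

Because $a_h^2=a_h$, we have

$$z_t^2=\sum_{h<t}\theta^{2(t-1-h)}a_h(2\theta w_hz_h+w_h^2).$$

The remaining terms of $F$ are linear in $a$. Hence $F$ is a fading form of size $M=O(KL^5Y^2)$, and its coefficients are computable in polynomial time. It remains to prove (i).

**Case 1: $y_k=y_k'$ for all $k$.** Here $\xi_k=y_k-\xi_{k-1}/L$, so $|\xi_k|\le2Y$ and $|\xi_k-y_k|\le2Y/L$. Expanding $L\xi_k^2=Ly_k^2-2y_k\xi_{k-1}+\xi_{k-1}^2/L$ gives

$$|L\xi_k^2-Ly_k^2+2y_ky_{k-1}|\le8Y^2/L.$$

Also $(L-\nu_k)|\zeta_k^2-y_k^2|\le4Y^2/L$. Summing over the blocks yields

$$|F(a)-F^\star-G(y)+I(a)|\le12(K+1)Y^2/L\le\delta.$$

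The number $G(y)-I(a)$ is a nonpositive integer. Since $y_0=(2n+1)x$ for some $x\in\{0,\dots,n-1\}$, it is zero exactly on the codewords. This proves (i) in this case.

**Case 2: $y_k\ne y_k'$ for some $k$.** Take the first such $k$. Then $|\xi_{k-1}|\le2Y$, and (5) gives $|\xi_k|\ge L-Y-2Y/L\ge L/2$. Therefore

$$F(a)\le(K+1)(L+4)Y^2-L^3/4\le L^2-L^3/4\le-1\le F^\star-1.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Let $s_h^-$ and $s_h^+$ be the conditional means of $s_h$ before and after $o_h$ is seen. Let $\bar s_h=(s_h^+-pg_h)/(1-p^2)$, which is the conditional mean of $\hat s_h$ given the history and the current action. Bayes' rule and (2) give

$$s_h^+=\frac{s_h^-+po_h}{1+po_hs_h^-},\qquad s_{h+1}^-=\theta\bar s_h+\eta w_ha_h.\tag{6}$$

The right side of (2) has absolute value at most $p/2$. So the kernel is well defined, and $|s_h^-|\le p/2$ after every history.

On this range, the first map in (6) has derivative $(1-p^2)/(1+po_hs_h^-)^2\le4$. The second map has slope at most $(1-\rho)/8$ in $s_h^+$. The total variation distance between two beliefs is half the distance between their means, so Assumption 1 follows.

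For (a), we have $\mathbb E[o_hs_h]=p$ under every policy. Moreover, (6) gives $o_hs_h^+\ge p/3$. Hence

$$\mathbb E\sum_hg_hs_h=Hp-2\sum_h\mathbb E\big[\mathbf 1\{g_h\ne o_h\}\,o_hs_h^+\big]\le Hp-pf/2.$$

For (b) and (c), consider a history whose reports are truthful through step $h$. Along it, (6) gives

$$\bar s_h=\frac{s_h^-}{1+po_hs_h^-}.$$

If $|s_h^-|\le2\eta$, then $|\bar s_h|\le4\eta$, and so $|s_{h+1}^-|\le2\eta$. Since $s_1^-=0$, this bound holds all along the history. The conditional probability of $o_h=1$ is $(1+ps_h^-)/2$, which proves (c).

The same bound gives $|\bar s_h-s_h^-|\le8\eta^2$. By induction,

$$|\bar s_h-\eta z_h|\le8\eta^2+\theta|\bar s_{h-1}-\eta z_{h-1}|\le10\eta^2.$$

The other histories have total probability at most $f$, and on them $|\bar s_h-\eta z_h|\le2/(1-p^2)+1$. Conditioning on the history and the current action proves (b). $\blacksquare$

## B Proofs for Section 4

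### B.1 Algorithm details

Suppose player $i$ starts plan $\sigma$ after state $s$ is revealed at step $t$. Define two probabilities:

- $\Lambda_{i,h}^{t,s,\sigma}(s',a')$ is the probability that no reveal occurs in $(t,h]$ and $(s_{i,h},a_{i,h})=(s',a')$.
- $E_{i,h}^{t,s,\sigma}(s')$ is the probability that the next reveal occurs at step $h$ and shows $s'$.

The first vanishes unless $t\le h<t+B$, and the second unless $t<h\le t+B$. Given labels, set $d^+_{i,1}=\mu_i$ and

$$\begin{aligned}
d^+_{i,h}&=\sum_{t,s,\sigma}d_{i,t}(s)\,\pi_{i,t}(\sigma\mid s)\,E_{i,h}^{t,s,\sigma}\qquad(h>1),\\
\hat\lambda_{i,h}&=\sum_{t,s,\sigma}d_{i,t}(s)\,\pi_{i,t}(\sigma\mid s)\,\Lambda_{i,h}^{t,s,\sigma},\\
\hat r_{i,h}(s_i,a_i)&=\sum_{s_{-i},a_{-i}}r_{i,h}(s,a)\prod_{j\ne i}\hat\lambda_{j,h}(s_j,a_j),\\
Q_{i,t}(s,\sigma)&=\sum_{h\le H}\Big(\langle\Lambda_{i,h}^{t,s,\sigma},\hat r_{i,h}\rangle+\langle E_{i,h}^{t,s,\sigma},\hat V_{i,h}\rangle\Big).
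\end{aligned}$$

### B.2 Proof of Proposition 2

We use one estimate repeatedly. If each of at most $N$ probability vectors changes by at most $e\le1/N$ in $\ell_1$, then their product changes by at most $(1+e)^N-1\le2Ne$.

**An exact solution exists.** Fix the other players' policies. At a reveal, player $i$ knows its state, and it learns nothing more until the next reveal. Its optimal values therefore satisfy $\hat V=\max_\sigma Q$, with $Q$ computed from the others' true occupancies. These values are continuous in the others' plan distributions.

Map each profile to the set of profiles supported on optimal plans at every $(i,t,s)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. Together with its true reveal probabilities and optimal values, this fixed point passes (3) and (4) with $\gamma=0$.

**It can be sparsified and rounded.** The vector $(\Lambda_{i,h}^{t,s,\sigma})_{t\le h<t+B}$ has at most $BSA$ coordinates. Since delays are independent of states and actions, $(E_{i,h}^{t,s,\sigma})_h$ is a fixed linear image of it. By Carathéodory's theorem, we can reduce the support of each $\pi_{i,t}(\cdot\mid s)$ to at most $BSA+1$ plans while preserving the means of both vectors. The tests still hold exactly.

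Now round to the grid. Each $\hat\lambda_{i,h}$ and each $d^+_{i,h}$ moves by at most $2B\gamma'$. Hence each $Q$ moves by at most $(4NB^2+1)\gamma'$. The error in (3) is at most $(2B+1)\gamma'$, and the error in (4) is at most $(4NB^2+H+2)\gamma'$. Both are at most $\gamma$, so the search succeeds.

**Every accepted sequence gives an equilibrium.** Let $\lambda$ be the true occupancies of the returned policies. By linearity of the forward recursion,

$$\hat\lambda_{i,h}-\lambda_{i,h}=\sum_{t\le h}\sum_s(d_{i,t}-d^+_{i,t})(s)\,\lambda_{i,h}^{t,s},$$

where $\lambda_{i,h}^{t,s}$ is the law of $(s_{i,h},a_{i,h})$ when the policy starts from a reveal of $s$ at step $t$. By (3), this difference has $\ell_1$ norm at most $H\gamma$. So replacing player $i$'s true marginal rewards by $\hat r_i$ changes the value of any of its policies by at most $2NH^2\gamma$.

Under the rewards $\hat r_i$, backward induction in (4) shows that the optimal value from $s$ is at most $\hat V_{i,1}(s)+H\gamma$. It also shows that the returned policy earns at least $\hat V_{i,1}(s)-H\gamma$. The gap is therefore at most $2H\gamma+4NH^2\gamma\le\epsilon$.

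**Running time.** There are $(2A^BNHSB/\epsilon)^{O(NBS^2A)}$ labels per step, and each test involves at most $2B+1$ consecutive labels. This gives the stated bound.

**Identical rewards.** Drop (4). Among the sequences that pass (3), maximize (1) evaluated at $\hat\lambda$. This objective is a sum of local terms, so the same dynamic program applies. On every accepted sequence, it is within $2NH^2\gamma$ of the true value.

Some optimal profile uses plans, because we can replace the players' policies one at a time by best responses. Sparsifying and rounding this profile gives an accepted sequence whose objective is within $4NBH\gamma'\le\gamma$ of the optimum. The total loss is at most $\epsilon$. $\blacksquare$

### B.3 Proof of Lemma 2

Assumption 2 makes every posterior well defined. By Assumption 1, the posteriors of a history and of its representative are within $(1-\rho)^{m-1}$ in total variation. The same bound then holds for the laws of the next observation.

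Couple the two processes step by step. For each player and step, the laws of $(s_{i,h},a_{i,h})$ differ by at most $H(1-\rho)^{m-1}$ in total variation. Summing over players and steps in (1) gives the claim. $\blacksquare$

## C Proofs for Section 5

Both reductions apply Proposition 1 and give player 1 the dynamics (2). Player 2's action is $a_h'\in\{0,1\}$. We set

$$\Gamma=\psi HM,\qquad\omega=\frac p{8\Gamma},\qquad\eta=\delta\omega,$$

so that $\Gamma\eta\le\delta/8$. The rewards below lie in $[-3,3]$. At the end we apply $r\mapsto\frac12+\frac r6$, which divides all gaps by 6.

### C.1 Proof of Theorem 1

We give the proof for $p>0$. For $p=0$, delete the reports and the reward $g_hs_h$, take $\omega=1/(8\Gamma)$, and set $f=0$ throughout.

**Step 1: a symmetric game.** Chen, Deng and Teng [4] prove that finding a $1/n_0$-Nash equilibrium of an $n_0\times n_0$ bimatrix game $(C_1,C_2)$ with entries in $[0,1]$ is PPAD-hard. Duplicate strategies until each player has $n/2$ of them, where $n$ is a power of two. Apply the classical symmetrization

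$$C=\frac13\begin{pmatrix}0&2+C_1\\2+C_2^\top&0\end{pmatrix},$$

where 2 is added to every entry. For a distribution $\chi$ on $\{0,\dots,n-1\}$, let

$$\operatorname{gap}(\chi)=\max_x(C\chi)_x-\chi^\top C\chi.$$

Write $\chi=(m_1\chi_1,m_2\chi_2)$, with distributions $\chi_1,\chi_2$ and $m_1+m_2=1$. The maximum above is at least $1/3$, and $\chi^\top C\chi\le2m_1m_2$. So $\operatorname{gap}(\chi)\le1/6$ implies $m_1m_2\ge1/12$.

Also, $\operatorname{gap}(\chi)$ is at least $m_1m_2/3$ times the sum of the two players' gaps at $(\chi_1,\chi_2)$. It therefore suffices to find $\chi$ with $\operatorname{gap}(\chi)\le1/(36n)$.

Taking successive differences in both indices, write $C_{xy}=\sum_{j\le x}\sum_{i\le y}\tilde C_{ji}$ with $|\tilde C_{ji}|\le2$. Then

$$(C\chi)_x=\sum_{j\le x}\sum_i\tilde C_{ji}X_i,\qquad X_i=\sum_{y\ge i}\chi_y.\tag{7}$$

**Step 2: the POMG.** Let $J=1728n^3$, $K=n^2J$ and $\delta=1/(4J)$. Enumerate the triples $(i_k,j_k,t_k)\in\{0,\dots,n-1\}^2\times[J]$, and apply Proposition 1 to the pairs $(i_k,j_k)$.

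At every step, player 1 receives

$$g_hs_h+\omega a_h(u_h\hat s_h+\eta c_h).\tag{8}$$

At step $h=h_k$, players 1 and 2 additionally receive, respectively,

$$\frac{\omega\eta}{16K}\tilde C_{j_ki_k}a_ha_h'\qquad\text{and}\qquad\omega a_h'\Big(\frac{\hat s_h}{w_{h-1}}-\frac{\eta t_k}J\Big).$$

Player 2 receives nothing at the other steps.

Consider any $\epsilon_0$-Nash equilibrium, where $\epsilon_0=\omega\eta^2$. Put $q_k=\Pr(a_{h_k}'=1)$ and

$$U(a)=F(a)+\frac1{16K}\sum_k\tilde C_{j_ki_k}\,q_k\,a_{h_k}.$$

**Step 3: player 1 uses codewords.** The players' trajectories are independent, so Lemma 1 gives

$$V_1\le Hp-pf/2+\omega\eta\,\mathbb EU(a)+\omega\Gamma(\eta^2+f).$$

By reporting truthfully and playing a fixed maximizer of $U$, player 1 would earn at least $Hp+\omega\eta\max U-\omega\Gamma\eta^2$. Since $\omega\Gamma=p/8$, the equilibrium condition implies

$$pf/4+\omega\eta\,(\max U-\mathbb EU)\le3\omega\Gamma\eta^2.$$

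Both terms on the left are nonnegative. Hence

$$f\le2\eta^2,\qquad\max U-\mathbb EU\le\delta.\tag{9}$$

We have $|U-F|\le1/8$. By Proposition 1(i), every non-codeword is therefore at least $1/2$ below $\max U$. So $a$ is a codeword with probability at least $1-2\delta$. Let $\chi$ be the law of its index, conditional on this event.

**Step 4: player 2 measures $\chi$.** Let $\hat X_k=\mathbb E[\hat s_{h_k}]/(\eta w_{h_k-1})$. This number does not depend on player 2's policy, and

$$V_2=\omega\eta\sum_kq_k(\hat X_k-t_k/J).$$

We have $|\hat X_k-X_{i_k}|\le4\delta$, by adding three errors:

- Replacing $\hat s_{h_k}$ by $\eta z_{h_k}$ costs at most $3\Gamma\eta\le\delta$, by Lemma 1(b) and (9).
- Replacing $z_{h_k}/w_{h_k-1}$ by $a_{h_k-1}$ costs at most $\delta$, by Proposition 1(iii).
- Conditioning on a codeword costs at most $2\delta$.

The equilibrium condition for player 2 reads

$$\sum_k|\hat X_k-t_k/J|\,\big|q_k-\mathbf 1\{\hat X_k>t_k/J\}\big|\le\eta.$$

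Fix $(i,j)$. At most four values of $t$ satisfy $|X_i-t/J|<2/J$. For every other $t$, the difference $\hat X_k-t/J$ has the sign of $X_i-t/J$ and absolute value at least $1/J$. Over these $t$, the errors $|q_k-\mathbf 1\{X_i>t/J\}|$ therefore sum to at most $J\eta\le1$. Finally, $\sum_t\mathbf 1\{X_i>t/J\}$ is within 1 of $JX_i$. Altogether,

$$\Big|\frac1J\sum_{k:(i_k,j_k)=(i,j)}q_k-X_i\Big|\le\frac6J.$$

**Step 5: decoding.** Combine the last bound with (7) and Proposition 1(i)–(ii). For every $x$,

$$\Big|U(a^x)-F^\star-\frac{(C\chi)_x}{16n^2}\Big|\le\delta+\frac3{4J}=\frac1J.$$

By (9), $\max_xU(a^x)-\sum_x\chi_xU(a^x)\le2\delta$. Hence

$$\operatorname{gap}(\chi)\le16n^2(2\delta+2/J)\le48n^2/J=1/(36n).$$

Given a finite-state controller, a forward recursion computes the probability of each codeword. So $\chi$ is computable in polynomial time.

**Step 6: amplification.** Call the horizon so far $H_0$. Normalize the rewards and concatenate $R=\lceil(12H_0/\epsilon_0)^{1/\alpha}\rceil$ copies of the game. Between copies, reset the state to uniform. Assumption 1 is preserved.

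Within a copy, a player's earlier history acts only as private randomness. Its play there is thus equivalent to a policy of the single game. The opponent's play does not react to deviations, so each player's gap is the sum of its gaps in the copies.

In an $(RH_0)^{1-\alpha}$-Nash equilibrium, some copy therefore has both gaps at most $2H_0R^{-\alpha}\le\epsilon_0/6$. We decode every copy and keep a $\chi$ that meets the bound of Step 1. The final horizon satisfies

$$RH_0\le n^{O(\log(1/\theta)/\alpha)},\tag{10}$$

with a constant that depends only on $p$. This proves hardness.

**Membership.** Choose $m=O(\log H)$ so that the error in Lemma 2 is at most $1/4$. Then $\mathcal G^m$ has polynomial size, and it suffices to find a $1/2$-Nash equilibrium of it. Its values are bilinear in the players' window–action occupancies $x_1,x_2$, which range over explicitly described polytopes.

Consider the map $x_i\mapsto\operatorname{Proj}(x_i+\nabla_{x_i}V_i)$ on the product of these polytopes. It is computable in polynomial time and has a polynomial Lipschitz constant. For such maps, finding a point that moves by at most $\gamma$ is in PPAD [19].

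At such a point, the optimality condition for the projection bounds player $i$'s gap by $\gamma(\operatorname{diam}+\|\nabla_{x_i}V_i\|_2)$, where $\operatorname{diam}$ is the diameter of its polytope. An inverse-polynomial $\gamma$ suffices. Normalizing the occupancies gives window policies. $\blacksquare$

### C.2 Proof of Theorem 2

We reduce from Max-Cut. Take a graph with $K$ edges and maximum cut $\mathrm{MC}$. Add isolated vertices so that the vertex set is $\{0,\dots,n/2-1\}$ with $n=2^\ell$. For the $k$-th edge $\{v,v'\}$, set $(i_k,j_k)=(2v+1,2v'+1)$. Apply Proposition 1 with $\delta=1/(32nK)$.

The common reward is (8) with two additions. At steps $h<\ell$, subtract 1 if $2a_h-1\ne g_h$, and call this a *copying error*. At step $h=h_k$, add

$$\frac\omega{8K}(2a_h'-1)\Big(\frac{\hat s_h}{w_{h-1}}-\eta a_h-\eta\frac{j_k-i_k}n\Big).$$

Fix a policy of player 1 and let player 2 best respond. Put

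$$D_k=\mathbb E[a_{h_k-1}-a_{h_k}]-(j_k-i_k)/n.$$

By Lemma 1(b) and Proposition 1(iii), the common value is within $\omega\eta\delta/8+2\omega\Gamma(\eta^2+f)$ of

$$\mathbb E\sum_hg_hs_h-\mathbb E[\#\text{copying errors}]+\omega\eta\Big(\mathbb EF(a)+\frac1{8K}\sum_k|D_k|\Big).\tag{11}$$

Let $\mathbf v$ be the vertex whose binary digits are $(1+o_h)/2$ for $h<\ell$. By Lemma 1(c) and a stepwise coupling, its law is within $\ell\eta+f$ of uniform in total variation. Put $\sigma_v=\Pr(a_\ell=1\mid\mathbf v=v)$. If $\mathbf v$ were uniform, we would have

$$\Pr(2\mathbf v+a_\ell\ge2v+1)=\frac2n\Big(\frac n2-1-v+\sigma_v\Big).$$

Let $f'$ be the probability of a copying error, and let $f''$ be the probability that $a$ is not a codeword. If neither event occurs and all reports are truthful, then $a=a^{2\mathbf v+a_\ell}$. So for the $k$-th edge $\{v,v'\}$,

$$\Big|D_k-\frac2n(\sigma_v-\sigma_{v'})\Big|\le2(\ell\eta+2f+f'+f'').\tag{12}$$

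**Upper bound.** The sum of $|\sigma_v-\sigma_{v'}|$ over the edges is convex in $\sigma\in[0,1]^{n/2}$, so it is at most $\mathrm{MC}$. Also $\mathbb EF\le F^\star+\delta-f''$. Substitute these bounds, (12) and Lemma 1(a) into (11), and add the error term. The coefficients of $f$, $f'$ and $f''$ are, respectively,

$$-p/4+\omega\eta/2,\qquad-1+\omega\eta/4,\qquad-3\omega\eta/4.$$

All three are negative. Hence every profile has value at most

$$Hp+\omega\eta\Big(F^\star+\frac{\mathrm{MC}}{4nK}+2\delta\Big).$$

**Lower bound.** Let player 1 report truthfully, copy its first $\ell-1$ observations, choose $a_\ell$ according to a maximum cut, and complete the codeword. Then $f=f'=f''=0$. By (11) and (12), the value is at least the same expression with $-2\delta$ in place of $2\delta$.

Since $3\delta<1/(8nK)$, knowing the optimum within $\omega\eta\delta$ determines $\mathrm{MC}$. Concatenate copies as in Step 6, now with $\epsilon_0=\omega\eta\delta$. The optimum is additive over the copies, and the value of a pair of finite-state controllers is computable in polynomial time. An $H^{1-\alpha}$-optimal profile of the concatenated game therefore determines $\mathrm{MC}$. $\blacksquare$

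### C.3 Proofs of Theorem 3 and Corollary 1

**Part (a).** Apply Proposition 2 with $B=1$.

**Part (b).** Prepend a step with a known state and zero reward. Let $B=\lceil p^{-1}\log(4NH^2/\epsilon)\rceil$, and modify each sensor so that it forces a reveal $B$ steps after the previous one.

The two games can be coupled to agree unless some player has $B$ consecutive erasures. This event has probability at most $NH(1-p)^B$. Extend policies of the modified game arbitrarily to such histories. The values of every profile, including every deviation, then differ by at most $\epsilon/4$ between the two games.

Apply Proposition 2 with accuracy $\epsilon/2$. Since $A^B=(H/\epsilon)^{O(1)}$, the running time is as stated.

**Part (c).** Take

$$m=1+\Big\lceil\log(4NH^2/\epsilon)\Big/\log\tfrac1{1-\rho}\Big\rceil.$$

The error in Lemma 2 is then at most $\epsilon/4$. Each player has at most $(AO)^m\le(AO)^2(4NH^2/\epsilon)^D$ windows per step. Apply Proposition 2 to $\mathcal G^m$ with $B=1$ and accuracy $\epsilon/2$.

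In all three parts, the same value comparisons give the claim for identical rewards. $\blacksquare$

**Proof of Corollary 1.** The upper bound is part (c) with $\epsilon=1$ and $AO=8$.

For the lower bound, take $\alpha=1$ in (10). For $\rho\ge1/2$, the horizon is at most $n^{c\log(1/(1-\rho))}$, where $c$ depends only on $p$. An algorithm with running time $2^{H^{c'/\log(1/(1-\rho))}}$ would solve the bimatrix problem of Step 1 in time $2^{O(n^{cc'})}$. That problem is PPAD-hard, so for sufficiently small $c'$, independent of $\rho$, this contradicts the hypothesis. $\blacksquare$
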